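\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Leak}{\mathrm{Leak}}
\newcommand{\scheme}{\mathcal{S}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tv}[1]{\left\lVert #1\right\rVert_{\mathrm{TV}}}
\newcommand{\nm}[1]{\lVert #1\rVert_2}

\title{The Exact Trinity of Time-Series Validation:\\
Feasible Region, Minimal Leakage,\\ and the Worst-Case Error of Every Scheme}
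\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A validation scheme for a time series cannot train on nearly everything, test on nearly everything, and keep its training data in the past. \citet{li2026} expressed this through necessary inequalities among the training fraction $\alpha$, the coverage $\beta$, the future training mass $\Lambda$ and the margin $\delta$, together with an upper bound on leakage. We strengthen each part and prove matching converses. With $m$ folds and $T$ observations, the feasible region is exactly
\[
\alpha+\beta\ \le\ 1+\min\Bigl\{\Lambda,\ (m-1)\Bigl(1-\alpha-\frac{\delta-1}{T}\Bigr)_+\Bigr\}.
\]
If the process has $\beta$-mixing coefficients $b$ and the learner has stability modulus $\omega$, future training points at distances $d_1<d_2<\cdots$ leak at most $\sum_j(\omega(j)-\omega(j-1))\,b(d_j)$. This is attained on every stationary Markov chain, and it gives a closed formula for the least worst-case leakage at each $(\alpha,\beta)$. We then determine, up to universal constants, the worst-case root mean square error of every scheme for every $b$ and $\omega$, and we optimize it under any budget on $m$, $\Lambda$ and $\delta$. For $1/T$-stable learners and summable $b$ the optimum has order $\min\{T^{-1/3},\ \delta/T+(mT)^{-1/3}+(\Lambda T)^{-1/2}\}$.
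\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The problem}

A backtest divides $T$ ordered observations into training and test sets, usually several times. One would like the training sets to be large (\emph{sufficiency}), the test sets to exhaust the sample (\emph{coverage}), and no model to be fitted on the future of its test points (\emph{causality}). The main theorem of \citet{li2026} states that every scheme obeys
\begin{equation}\label{eq:li}
\alpha+\beta\le1+\Lambda,\qquad \delta\le(1-\alpha)T\ \text{ if }\Lambda>0,\qquad \alpha+\min\{\beta,\delta/T\}\le1,
\end{equation}
and that, for losses bounded by $M$, future training data bias a test loss by at most $2M\,b(\delta)$.

That theorem leaves three questions open. First, \eqref{eq:li} ignores the number of folds and exhibits only one test point with nearby future data. Which schemes actually exist? Second, an upper bound on leakage does not show that crossing the causal frontier $\alpha+\beta=1$ costs anything. How much leakage is unavoidable? Third, the purpose of a scheme is to estimate a risk. How accurately can that be done when causality is required, fully or in part?

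\subsection{Contributions}

\begin{enumerate}
\item \textbf{The feasible region} (Theorem~\ref{thm:main}(a),(b)). We locate every future training point of every test point, and replace \eqref{eq:li} by a condition that is necessary and sufficient for each number of folds.
\item \textbf{The exchange rate and the price of the frontier} (Theorem~\ref{thm:main}(c),(d)). One leakage bound accounts for both the distance and the amount of future data. Its case of an unrestricted learner is Li's bound. It is an equality for a suitable learner on every stationary Markov chain, and we minimize it exactly over schemes.
\item \textbf{The error of every scheme} (Theorem~\ref{thm:error}). For arbitrary folds, weights, mixing coefficients and stability modulus, the worst-case root mean square error is a sum of three explicit terms, up to universal constants.
\item \textbf{The statistical trinity} (Theorem~\ref{thm:minimax}). We find the best accuracy attainable under simultaneous budgets on the folds, the future mass and the margin. In the basic case of Corollary~\ref{cor:rates}, strict causality slows the optimal rate from $T^{-1/2}$ to $T^{-1/3}$.
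\end{enumerate}
Sections~\ref{sec:schemes} and~\ref{sec:practice} apply the results to familiar schemes, and Section~\ref{sec:related} discusses earlier work. Proofs are in Appendix~\ref{app:proofs}.

\section{Formal framework}\label{sec:framework}

\subsection{Schemes and their coordinates}

The sample $W=(W_1,\dots,W_T)$ has coordinates in a standard Borel space $\mathcal Z$. Overlap between labels is treated as part of the dependence of $W$. Intervals of dates consist of integers, and $[T]=[1,T]$.

\begin{definition}[Scheme; \citealp{li2026}]\label{def:scheme}
A scheme $\scheme$ consists of $m$ folds $(R_i,E_i)$ of disjoint subsets of $[T]$ with $E_i\ne\varnothing$, and weights $w_i\ge0$ of sum one. It reports
\[
\hat L=\sum_{i}\frac{w_i}{|E_i|}\sum_{t\in E_i}\ell_{i,t},
\]
where $\ell_{i,t}$ is the loss at $W_t$ of the model trained on $R_i$. For $t\in E_i$ let $F_i(t)=R_i\cap(t,T]$ and $\delta_i(t)=\min F_i(t)-t$, with $\min\varnothing=\infty$. The coordinates of $\scheme$ are
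\[
\alpha=\min_i\frac{|R_i|}T,\qquad \beta=\frac{|\bigcup_iE_i|}T,\qquad \Lambda=\max_{i,\,t\in E_i}\frac{|F_i(t)|}T,\qquad \delta=\min_{i,\,t\in E_i}\delta_i(t).
\]
\end{definition}

We need some finer quantities. Fold $i$ omits $g_i=T-|R_i|$ dates from training. The distances from $t$ to the points of $F_i(t)$ are $d_1<d_2<\cdots$, so $d_1=\delta_i(t)$. The distances to the earlier training points are $d_1^-<d_2^-<\cdots$. Date $t$ carries the total test weight $v_t=\sum_{i:\,t\in E_i}w_i/|E_i|$. A scheme is \emph{balanced} if $v_t=1/(\beta T)$ at every tested date, as happens when the $E_i$ are disjoint and weighted by size.

\subsection{The dependence structure of the process}

Fix a non-increasing $b:\{0,1,\dots,\infty\}\to[0,1]$ with $b(0)=1$ and $b(\infty)=0$. Total variation is normalized to be at most one.

\begin{assumption}\label{ass:mixing}
For $1\le a<a+d\le T$,
$\ \tv{\law(W_{\le a},W_{\ge a+d})-\law(W_{\le a})\otimes\law(W_{\ge a+d})}\le b(d)$.
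\end{assumption}

This is Li's assumption, restricted to the sample. When we speak of a stationary Markov chain with marginal law $\mu$, we take $b$ to be its own coefficient,
\begin{equation}\label{eq:markov}
b(d)=\tv{\law(W_t,W_{t+d})-\mu\otimes\mu},\qquad d\ge1 .
\end{equation}
Assumption~\ref{ass:mixing} then holds, because its two laws arise from the two laws in \eqref{eq:markov} through a common kernel \citep{davydov1973}.

\subsection{Learners}

A training set is a word $x\in(\mathcal Z\cup\{\bot\})^T$, where $\bot$ marks an omitted date. We write $W_R$ for the sample with $\bot$ outside $R$. A \emph{learner} is a measurable family $f_t(x,z)\in[-M,M]$, giving the loss at a test point $z$ dated $t$ after training on $x$. Thus $\ell_{i,t}=f_t(W_{R_i},W_t)$. Dependence on $t$ amounts to including the date among the features, which does not affect mixing.

\begin{definition}[Stability modulus]
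Let $\omega:\{0,1,\dots\}\to[0,2M]$ be concave and non-decreasing with $\omega(0)=0$, and put $\Delta_j=\omega(j)-\omega(j-1)$. A learner is \emph{$\omega$-stable} if $|f_t(x,z)-f_t(x',z)|\le\omega(k)$ whenever $x$ and $x'$ differ in at most $k$ positions.
\end{definition}

This excludes no learner: all are stable for $\omega_\infty(k)=2M\,\ind\{k\ge1\}$. Uniform stability $\gamma$ \citep{bousquet2002}, under replacement and deletion, is the case $\omega(k)=\min\{\gamma k,2M\}$.

We keep Li's two leak-free references. In $\tilde\ell_{i,t}$, the future training data are replaced by a copy independent of $W_{\le t}$. In $\ell^\circ_{i,t}$, the past training data, the test point and the future training data are three independent copies. With $\tilde L$ formed from the $\tilde\ell_{i,t}$ as $\hat L$ is from the $\ell_{i,t}$, the worst-case leakage of a scheme on a given process is
\[
\Leak_\omega(\scheme)=\sup\bigl\{\,|\E\hat L-\E\tilde L|:\ f\text{ is $\omega$-stable}\,\bigr\}.
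\]

\section{The main theorem and its combinatorial consequences}\label{sec:main}

\begin{theorem}[The exact trinity]\label{thm:main}
Let $g,N\in[T]$, $m,h\ge1$ and $\lambda\ge0$ be integers, and put $n=(N-g)_+$.
\begin{enumerate}
\item[(a)] (\emph{Pointwise ledger and proximity.}) In a scheme with at most $m$ folds and $\alpha\ge1-g/T$, every test point $t\in E_i$ satisfies
\[
|F_i(t)|\ge T-g-t+1,\qquad d_j\le g+j-1\quad(1\le j\le|F_i(t)|).
\]
At most $g+(m-1)(g-h+1)_+$ distinct dates are tested with margin $\delta_i(t)\ge h$.
\item[(b)] (\emph{Feasible region.}) A scheme with at most $m$ folds, $\alpha\ge1-g/T$, $\beta=N/T$, $\Lambda\le\lambda/T$ and $\delta\ge h$ exists if and only if
\[
N\ \le\ g+\min\{\lambda,\ (m-1)(g-h+1)_+\}.
\]
\item[(c)] (\emph{Exchange rate.}) Under Assumption~\ref{ass:mixing}, every $\omega$-stable learner satisfies, at every test point of every scheme,
\[
|\E\ell_{i,t}-\E\tilde\ell_{i,t}|\le\sum_j\Delta_j\,b(d_j),\qquad
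|\E\ell_{i,t}-\E\ell^\circ_{i,t}|\le\sum_j\Delta_j\,b(d_j)+\sum_j\Delta_j\,b(d^-_j).
\]
For every stationary Markov chain there is an $\omega$-stable learner for which $\E\tilde\ell_{i,t}-\E\ell_{i,t}=\sum_j\Delta_j\,b(d_j)$ at all test points of all schemes simultaneously.
\item[(d)] (\emph{Price of the frontier.}) For every stationary Markov chain, the minimum over balanced schemes with $\alpha\ge1-g/T$ and $\beta=N/T$ is
\begin{equation}\label{eq:price}
\min_\scheme\Leak_\omega(\scheme)=\frac1N\sum_{j=1}^{n}(n-j+1)\,\Delta_j\,b(g+j-1).
\end{equation}
If only $m\ge2$ folds are allowed and $N\le mg$, the minimum for unrestricted learners is
\begin{equation}\label{eq:pricem}
\min_\scheme\Leak_{\omega_\infty}(\scheme)=\frac{2M}N\sum_{u=0}^{n-1}b\Bigl(g-\Bigl\lfloor\frac u{m-1}\Bigr\rfloor\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

All inequalities of Li's theorem are special cases. Take $g=(1-\alpha)T$. The first term of the minimum in (b) gives $\alpha+\beta\le1+\Lambda$. The case $j=1$ of (a) gives $\delta\le g$ when $\Lambda>0$. The second term in (b) vanishes when $\delta>g$, which gives the last inequality of \eqref{eq:li}. For $\omega=\omega_\infty$, the bounds in (c) are $2Mb(d_1)$ and $2M[b(d_1)+b(d_1^-)]$.

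Part (d) supplies the missing converse. For unrestricted learners and $\alpha+\beta>1$, \eqref{eq:price} reads
\[
\min_\scheme\Leak_{\omega_\infty}(\scheme)=2M\,\frac{\alpha+\beta-1}{\beta}\;b\bigl((1-\alpha)T\bigr).
\]
On each stationary Markov chain, one learner is optimistic by at least this amount under every balanced scheme with these coordinates. That learner is built from the law of the chain and reads the dates.

\subsection{Combinatorial consequences}

One family of schemes is extremal in both (b) and (d).

\begin{definition}[Staircase scheme]\label{def:stair}
Test the last $\min\{N,g\}$ dates on a model trained on $[1,T-g]$. If $n>0$, divide $[T-N+1,T-g]$ into $k\le n$ consecutive blocks whose sizes differ by at most one, where $n\le kg$. Test the block that starts at $p$ on a model trained on $[T]\setminus[p,p+g-1]$. Weight the folds by their test sizes.
\end{definition}

\begin{corollary}[Full coverage]
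If $\beta=1$ and $\alpha>0$, then $\alpha\le\bigl(1-\frac1m\bigr)\bigl(1-\frac{\delta-1}T\bigr)$.
\end{corollary}

This is (b) with $N=T>g$. For example, five folds with $\alpha=0.8$ and $\beta=1$ must have $\delta=1$, whereas \eqref{eq:li} permits $\delta=T/5$.

\begin{remark}[Amount matters as well as distance]\label{rem:amount}
Let $\omega(k)=\min\{\gamma k,2M\}$ with $\gamma T\le2M$. On a stationary Markov chain, $k$ consecutive future training points at margin $\delta$ have worst-case leakage exactly $\gamma\sum_{d=\delta}^{\delta+k-1}b(d)$. So the nearest point alone does not determine the harm to a stable learner. If $b(d)\asymp d^{-a}$ with $a>1$ and $M=1$, part (c) gives $O(\gamma)$ without any embargo. Li's bound is then a constant, and deleting a fixed window around the test point, as in \citet{mohri2010}, gives $O(\gamma^{a/(a+1)})$.
\end{remark}

\section{Statistical consequences: the error of every scheme}\label{sec:statistical}

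In this section the $W_t$ have a common law $\mu$, and $f_t=f$ does not depend on the test date. The target is the risk of the deployed model on an independent point,
\[
\rho=\int f(W,z)\,\mu(dz).
\]
Let $\Err(\scheme)$ be the supremum of $\nm{\hat L-\rho}$ over all state spaces, all such samples satisfying Assumption~\ref{ass:mixing}, and all such $\omega$-stable learners.

\subsection{The three prices}

Define non-negative numbers $B$, $Q$ and $\Omega$ by
\[
B=\sum_iw_i\,\omega(g_i),\qquad
Q=\sum_{s,t}v_sv_t\,b(|s-t|),\qquad
\Omega^2=\sum_{d=0}^{T-1}\bigl(\omega(d+1)^2-\omega(d)^2\bigr)\,b(d).
\]
The first measures the lack of sufficiency and the second the lack of coverage. The third depends on the memory of the process and the stability of the learner, but not on the scheme.

\begin{theorem}[Error law]\label{thm:error}
For all $T$, $M$, $b$, $\omega$ and every scheme,
\[
\tfrac17\bigl(B+M\sqrt Q+\Omega\bigr)\ \le\ \Err(\scheme)\ \le\ B+18M\sqrt Q+135\,\Omega .
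\]
\end{theorem}

No decay rate is required of $b$, and no gap is required between training and test sets. The margins do not appear in the law at all, which has the following immediate consequence.

\begin{corollary}[What an embargo can buy]\label{cor:embargo}
If $\scheme'$ is obtained from $\scheme$ by deleting training points, then $\Err(\scheme')\ge\Err(\scheme)/945$.
\end{corollary}

An embargo does reduce leakage, by Theorem~\ref{thm:main}(c). But the class of $\omega$-stable learners also contains one for which the discarded data were valuable, so the order of the worst-case error cannot improve.

The lower bound in Theorem~\ref{thm:error} uses learners that ignore the order of their training data, and samples whose laws are invariant under shifts within $[T]$. The samples for $B$ and $Q$ come from stationary processes on $\mathbb Z$. For $\Omega$ we use a random codeword, which on a rare event leaks at all dates together. Padded with independent draws, it satisfies Li's assumption on $\mathbb Z$; we do not claim that it has a stationary extension.

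\subsection{A sharp statistical impossibility theorem}

For $r\in[T]$ put $q(r)=r^{-1}\sum_{d=0}^{r-1}b(d)$.

\begin{theorem}[Statistical trinity]\label{thm:minimax}
Fix integers $m\ge1$, $0\le\lambda\le T$ and $h\in[T]$. Let $\Err^*(m,\lambda,h)$ be the infimum of $\Err(\scheme)$ over all schemes with at most $m$ folds, $\Lambda\le\lambda/T$ and $\delta\ge h$. Then, with universal constants,
\[
\Err^*(m,\lambda,h)\ \asymp\ \Omega+\min_{g\in[T]}\bigl\{\omega(g)+M\sqrt{V(g)}\bigr\},
\]
where
\[
V(g)=\begin{cases}q(g),&g<h,\\[2pt] q(\min\{T,g+\lambda\})+\dfrac{h\,q(h)}{mg},&g\ge h.\end{cases}
\]
\end{theorem}

\begin{corollary}[Rates]\label{cor:rates}
Let $M=1$ and $\omega(k)=\min\{k/T,2\}$. The constants below depend only on $b$.
\begin{enumerate}
\item[(i)] If $\sum_db(d)<\infty$, then, with $0^{-1/2}=\infty$,
\[
\Err^*(m,\lambda,h)\ \asymp\ \min\Bigl\{T^{-1/3},\ \frac hT+(mT)^{-1/3}+\lambda^{-1/2}\Bigr\}.
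\]
In particular, error $O(T^{-1/2})$ is attainable if and only if $\lambda\gtrsim T$, $m\gtrsim\sqrt T$ and $h\lesssim\sqrt T$.
\item[(ii)] If $b(d)=(1+d)^{-a}$ with $0<a<1$, the optimal error has order $T^{-a/(2+a)}$ among strictly causal schemes ($\lambda=0$), and order $T^{-a/2}$ among all schemes.
\end{enumerate}
\end{corollary}

Li also derives a lower bound on the mean square error. It concerns causal schemes with equal disjoint blocks, and it assumes a convex learning curve, stationary test losses and negligible leakage. Theorem~\ref{thm:minimax} is a worst-case statement over a class. It needs none of those hypotheses, includes non-causal schemes, and is attained.

\begin{remark}[Expected risk as the target]\label{rem:expected}
Li's target is $L(T)=\E\rho$. All our lower bounds hold for it too, because $\rho$ is constant in the examples that prove them. The upper bounds acquire the term $\sqrt{\Var\rho}$. In Corollary~\ref{cor:rates}(i) this term is $O(T^{-1/2})$ whenever $b(d)=O(d^{-a})$ for some $a>1$, so the rates are then the same for $L(T)$.
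\end{remark}

\section{The standard schemes}\label{sec:schemes}

Table~\ref{tab:schemes} evaluates Theorem~\ref{thm:error} in the setting of Corollary~\ref{cor:rates}(i). There a balanced scheme has $Q\asymp1/(\beta T)$, the term $B$ is the mean omitted fraction, and $\Omega=O(T^{-1/2})$.

\begin{table}[ht]
\centering
\caption{Order of the worst-case error for $1/T$-stable learners and summable $b$.}\label{tab:schemes}
\small
\begin{tabular}{lll}
\toprule
Scheme & Error & After tuning\\
\midrule
Hold-out on the last $N$ dates & $N/T+N^{-1/2}$ & $T^{-1/3}$\\
Expanding walk-forward on the last $N$ dates & $N/T+N^{-1/2}$ & $T^{-1/3}$\\
$k$-fold, contiguous or shuffled & $1/k+T^{-1/2}$ & $T^{-1/2}$\\
Contiguous $k$-fold with gaps of width $h$ & $1/k+h/T+T^{-1/2}$ & $T^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The entry for shuffled folds is consistent with their failure in Li's experiment. That experiment uses a one-nearest-neighbour rule, which a single training point can change by a constant. Such learners are covered by Theorem~\ref{thm:main}(c),(d) with $\omega=\omega_\infty$.

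\section{Practical guidance}\label{sec:practice}

\begin{enumerate}
\item \textbf{For an unstable learner, use distance.} At a given training size, coverage and number of folds, the staircase minimizes worst-case leakage from the future, in the sense of \eqref{eq:pricem}.
\item \textbf{For a stable learner, use data.} Under the hypotheses of Corollary~\ref{cor:rates}(i), about $\sqrt T$ folds give the optimal order. An embargo of up to $\sqrt T$ dates preserves it.
\item \textbf{If drift requires causality, test on a short suffix.} Under the same hypotheses, the best causal coverage is about $T^{2/3}$ dates. The error caused by drift itself is not included here.
\end{enumerate}

\section{Related work}\label{sec:related}

\paragraph{Validation schemes for dependent data.}
The closest work is \citet{li2026}, from which we take the coordinates, the leak-free references and the counting of dates before a test point. Gaps around test points go back to \citet{burman1994} and \citet{racine2000}, and purging and embargo to \citet{lopez2018}. \citet{young2026} compares blocked and random folds in a minimax sense on a field of independent constant blocks, and finds that their ranking depends on whether the learner memorizes. \citet{nakul2026} and \citet{jiang2026} study windowed versions of leave-one-out for test error and for prediction intervals. For independent data, \citet{aghbalou2023} show that the training-size bias of $k$-fold can persist under uniform stability, and \citet{nachum2026} prove minimax limits for $k$-fold. These papers analyse particular families of splits. We know of no published two-sided bound that covers all schemes and all mixing profiles.

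\paragraph{Learning theory for dependent processes.}
\citet{mohri2010} obtain stability bounds under $\varphi$- and $\beta$-mixing by deleting blocks of fixed length. \citet{fu2023} obtain nearly root-$T$ high-probability bounds under the stronger $\psi$-mixing condition. For independent data and uniform weights, our Lemma~\ref{lem:gap} is, up to constants, the second-moment bound of \citet{feldman2018}. We adapt their cancellation of cross terms in Lemma~\ref{lem:pair}. Dyadic decompositions were used for stable learners on independent data by \citet{bousquet2020}; ours is a Whitney decomposition along the quantiles of the test weights.

\paragraph{Couplings and codes.}
Lemma~\ref{lem:goldstein} is the maximal coupling of \citet{goldstein1979}; see \citet{berbee1979} for its relation to $\beta$-mixing and \citet{samson2000} for its use in concentration inequalities. The polynomial construction in Appendix~\ref{app:lower} is the Reed--Solomon code, whose limited independence is classical \citep{joffe1974,shamir1979}.

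\section{Conclusion}

The trinity can be stated with equalities. Its feasible region and its least leakage are given by explicit formulas, both attained by staircase schemes, and its cost in accuracy is known up to universal constants. The statistical results are worst-case statements about averages of test losses with non-negative weights, and a particular learner with a flat learning curve can do better. Signed weights, drifting marginals and the best constants in Theorem~\ref{thm:error} are not addressed.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Theorem \ref{thm:main}(a),(b)}

\emph{(a)} At most $t-1$ of the at least $T-g$ training dates precede $t$, which bounds $|F_i(t)|$. The interval $[t,t+d_j]$ contains exactly $j$ training dates, so $d_j+1-j\le g$.

Let $s_i=T-\max R_i\le g$, with $\max\varnothing=0$. The test dates of fold $i$ with infinite margin are among the last $s_i$ dates. Those with finite margin at least $h$ are among the at most $g-s_i$ omitted dates before $\max R_i$. If there are any, the latest is followed by $h-1$ further omitted dates before $\max R_i$. Hence there are at most $(g-s_i-h+1)_+$ of them. Choose $i_0$ maximizing $s_i$. The number of dates to be counted is at most
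\[
s_{i_0}+(g-s_{i_0})+\sum_{i\ne i_0}(g-s_i-h+1)_+\ \le\ g+(m-1)(g-h+1)_+ .
\]

\emph{(b)} By (a), $|F_i(t)|\le\lambda$ forces $t>T-g-\lambda$, so $N\le g+\lambda$. The other necessary bound is the count in (a).

Conversely, if $n=0$, the first fold of Definition~\ref{def:stair} suffices. Otherwise the condition gives $m\ge2$, $n\le\lambda$ and $\lceil n/(m-1)\rceil\le g-h+1$. Take the staircase with $k=\min\{n,m-1\}$ blocks. Every fold omits $g$ dates. A block starting at $p\in[T-N+1,T-g]$ has $T-g-p+1\le n\le\lambda$ future training dates, the first being $p+g$. Its successive test dates have margins $g,g-1,\dots$, all at least $g+1-\lceil n/(m-1)\rceil\ge h$. \qed

\subsection{Two couplings}

\begin{lemma}[\citealp{goldstein1979}]\label{lem:goldstein}
Let $P,P'$ be laws on a product of $k$ standard Borel spaces, and let $P_d,P'_d$ be their marginals on coordinates $d,\dots,k$. There is a coupling $(\xi,\xi')$ such that $\Prob(\xi_{d:k}\ne\xi'_{d:k})\le\tv{P_d-P'_d}$ for all $d$.
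\end{lemma}

\begin{proof}
We construct consistent couplings $\pi_d$ of $P_d$ and $P'_d$ that dominate the diagonal copy of $P_d\wedge P'_d$. Start with a maximal coupling $\pi_k$. Given $\pi_{d+1}$, let $\nu$ be the projection of $P_d\wedge P'_d$ onto coordinates $d+1,\dots,k$. Since $\nu\le P_{d+1}\wedge P'_{d+1}$, we may subtract its diagonal copy from $\pi_{d+1}$. The marginals of the remainder are the projections of $P_d-P_d\wedge P'_d$ and $P'_d-P_d\wedge P'_d$. Extend the remainder to coordinate $d$ using the conditional kernels of these two measures, and add the diagonal copy of $P_d\wedge P'_d$. This gives $\pi_d$.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $X$ be a segment of a sample satisfying Assumption~\ref{ass:mixing}. The following exist on an extension of the probability space.
\begin{enumerate}
\item[(i)] (\emph{Cut after $a$.}) A sequence $X^*$ with law $\law(X_{\le a})\otimes\law(X_{>a})$ that equals $X$ outside $(a,a+K]$, where $0\le K<T$ and $\Prob(K\ge d)\le b(d)$ for all $d$.
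\item[(ii)] (\emph{Resampling at $s$.}) A copy $X^{(s)}$ of $X$, independent of $X_s$, that equals $X$ outside $[s-K,s+K]$, where $0\le K<T$ and $\Prob(K\ge d)\le3b(d)$ for all $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{lem:goldstein} to the true law and the product law, with coordinates ordered as $X_{a+1},X_{a+2},\dots$ and the whole of $X_{\le a}$ last. The last coordinates have the same law, so they agree almost surely. Let $K$ be the largest offset of a disagreement, or $0$ if there is none.

(ii) Compare $\law(X,X_s)$ with $\law(X)\otimes\law(X_s)$. Group the coordinates of $X$ by increasing distance from $s$, and put the extra coordinate last. For $d\ge1$, write $A=X_{\le s-d}$ and $C=X_{\ge s+d}$. Successive laws in the list
\[
\law(A,X_s,C),\quad \law(A,X_s)\otimes\law(C),\quad \law(A)\otimes\law(X_s)\otimes\law(C),\quad \law(A,C)\otimes\law(X_s)
\]
differ by at most $b(d)$, $b(d)$ and $b(2d)$, after matching coordinates. Apply Lemma~\ref{lem:goldstein}, and let $K$ be the largest distance from $s$ of a disagreement, or $0$.
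\end{proof}

\subsection{Theorem \ref{thm:main}(c),(d)}

\emph{(c)} Cut $W$ after $t$. Then $f_t(W^*_{R_i},W_t)$ has the law of $\tilde\ell_{i,t}$, and at most $\#\{j:d_j\le K\}$ training points have changed. Therefore
\[
|\E\ell_{i,t}-\E\tilde\ell_{i,t}|\le\E\,\omega\bigl(\#\{j:d_j\le K\}\bigr)=\sum_j\Delta_j\,\Prob(K\ge d_j)\le\sum_j\Delta_j\,b(d_j).
\]
Assumption~\ref{ass:mixing} is invariant under time reversal. Cut $(W_t,W_{t-1},\dots,W_1)$ after its first term, keeping the future training data independent of this coupling. The same computation gives $|\E\tilde\ell_{i,t}-\E\ell^\circ_{i,t}|\le\sum_j\Delta_jb(d_j^-)$.

For a stationary Markov chain, \eqref{eq:markov} and the Hahn decomposition give measurable sets $A_d\subseteq\mathcal Z^2$ with
\[
\Prob\bigl((W_t,W_{t+d})\in A_d\bigr)-(\mu\otimes\mu)(A_d)=b(d).
\]
Given a word $x$, let $r_1<r_2<\cdots$ be its non-omitted dates after $t$. Put $e_j=\ind\{(z,x_{r_j})\in A_{r_j-t}\}$, with $e_j=0$ if $r_j$ does not exist, and define
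\[
f_t(x,z)=M-\sum_{j=1}^T\Delta_je_j\ \in[-M,M].
\]
In the reference loss, the test point and each future training point have joint law $\mu\otimes\mu$. Linearity gives $\E\tilde\ell_{i,t}-\E\ell_{i,t}=\sum_j\Delta_jb(d_j)$.

It remains to check stability. The number $\psi_l=e_1+\dots+e_l$ counts the hits among the first $l$ non-omitted dates after $t$. A replacement, insertion or deletion removes at most one member of that list and adds at most one, so it changes $\psi_l$ by at most one. Hence $k$ changes move $\psi_l$ by at most $\min\{k,l\}$. Put $c_l=\Delta_l-\Delta_{l+1}\ge0$ for $l<T$ and $c_T=\Delta_T$. Then $f_t=M-\sum_lc_l\psi_l$, and $\sum_lc_l\min\{k,l\}=\omega(k)$ for $k\le T$.

\emph{(d)} By (c), $\Leak_\omega(\scheme)$ equals the weighted average of $\sum_j\Delta_jb(d_j)$ over the test points. Let $U$ be the set of tested dates. For a balanced scheme, (a) gives
\[
\Leak_\omega(\scheme)\ \ge\ \frac1N\sum_{t\in U}\ \sum_{1\le j\le T-g-t+1}\Delta_j\,b(g+j-1).
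\]
The index $j$ occurs for all but at most $g+j-1$ dates of $U$, hence at least $n-j+1$ times when $j\le n$. The staircase with $n$ singleton blocks gives equality throughout. This proves \eqref{eq:price}.

For \eqref{eq:pricem}, assign to each date of $U$ its largest margin over the folds that test it, and sort these margins as $h_1\ge\dots\ge h_N$. Then $\Leak_{\omega_\infty}(\scheme)\ge(2M/N)\sum_lb(h_l)$. For $0\le u<n$, the count in (a) gives $u+1\le(m-1)(g-h_{g+u+1}+1)_+$, that is, $h_{g+u+1}\le g-\lfloor u/(m-1)\rfloor$. The staircase with $\min\{n,m-1\}$ blocks has exactly these $n$ finite margins, and its other margins are infinite. \qed

\subsection{Theorem \ref{thm:error} (upper bound)}

Let $D$ be a random variable in $[T]$ with $\Prob(D>d)=b(d)$ for $0\le d<T$, and put $Q_j=\sum_{|s-t|<j}v_sv_t$. Then
\begin{equation}\label{eq:D}
\Omega=\nm{\omega(D)},\qquad Q=\E\,Q_D,\qquad q(r)=\E\min\{1,D/r\}.
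\end{equation}
Centre the loss by setting $\phi(x,z)=f(x,z)-\int f(x,\cdot)\,d\mu$. Then $|\phi|\le2M$, changing $k$ positions of $x$ moves $\phi$ by at most $2\omega(k)$, and $\int\phi(x,\cdot)\,d\mu=0$. For a probability vector $u$ on $[T]$, let $Z_u=\sum_tu_t\,\phi(W,W_t)$. Restoring the omitted training dates gives, pointwise,
\begin{equation}\label{eq:restore}
|\hat L-\rho-Z_v|\le B .
\end{equation}
So the upper bound follows from Lemma~\ref{lem:gap} below. We first bound the correlation of two separated averages.

\begin{lemma}\label{lem:pair}
Let $u,u'$ be probability vectors supported in $[1,a]$ and $[a+d,T]$, with $d\ge0$. Put $\sigma=\nm{Z_u}+\nm{Z_{u'}}$. Then
\[
|\E Z_uZ_{u'}|\le10\,\Omega\sigma+200\,\Omega^2+40M^2b(d).
\]
\end{lemma}

\begin{proof}
The case $d=0$ is trivial because $b(0)=1$. Let $d\ge1$. We twice use the identity
\begin{equation}\label{eq:prod}
yz-y'z'=(y-y')z+y(z-z')-(y-y')(z-z').
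\end{equation}

\emph{Making the two sides independent.} Cut $W$ after $a$, and let $Z^*_u,Z^*_{u'},\sigma^*$ be the corresponding quantities for $W^*$. Since $K$ is stochastically dominated by $D$, we have $\nm{\omega(K)}\le\Omega$. On $\{K<d\}$ no test point in either support has changed, so each average moves by at most $2\omega(K)$. The complementary event has probability at most $b(d)$. Using \eqref{eq:prod} on the first event and boundedness on the second,
\begin{align}
|\E Z_uZ_{u'}-\E Z^*_uZ^*_{u'}|&\le2\Omega\sigma+4\Omega^2+8M^2b(d),\label{eq:cut1}\\
\sigma^*&\le\sigma+4\Omega+8M\sqrt{b(d)}.\label{eq:cut2}
\end{align}

\emph{Resampling within each side.} Write $W^*=(X,Y)$ with $X=W^*_{\le a}$. For $s\le a<t$ construct $X^{(s)}$ and $Y^{(t)}$ by Lemma~\ref{lem:couple}(ii). Use separate randomness on the two sides, so that the families $(X,(X^{(s)})_s)$ and $(Y,(Y^{(t)})_t)$ are independent. A resampling of radius $K'$ changes at most $2K'+1$ positions. By concavity,
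\[
\E\,\omega(2K'+1)^2\le4\,\E\,\omega(K'+1)^2=4\sum_{j=0}^{T-1}\bigl(\omega(j+1)^2-\omega(j)^2\bigr)\Prob(K'\ge j)\le12\,\Omega^2 .
\]
Thus one resampling in the training argument moves $\phi$ by at most $8\Omega$ in $L^2$. Define
\begin{align*}
A_s&=\phi\bigl((X^{(s)},Y),X_s\bigr),& A_{st}&=\phi\bigl((X^{(s)},Y^{(t)}),X_s\bigr),\\
C_t&=\phi\bigl((X,Y^{(t)}),Y_t\bigr),& C_{st}&=\phi\bigl((X^{(s)},Y^{(t)}),Y_t\bigr).
\end{align*}
The variable $Y_t$ has law $\mu$ and is independent of $(X,X^{(s)},Y^{(t)})$. Integrating it out gives $\E A_{st}C_t=\E A_{st}C_{st}=0$. Likewise $X_s$ is independent of $(X^{(s)},Y,Y^{(t)})$, so $\E A_sC_{st}=0$. Hence
\[
|\E A_sC_t|=|\E(A_s-A_{st})(C_t-C_{st})|\le64\,\Omega^2 .
\]
The averages $\sum_su_sA_s$ and $\sum_tu'_tC_t$ are within $8\Omega$ of $Z^*_u$ and $Z^*_{u'}$ in $L^2$. By \eqref{eq:prod}, $|\E Z^*_uZ^*_{u'}|\le8\Omega\sigma^*+128\,\Omega^2$. Together with \eqref{eq:cut1} and \eqref{eq:cut2}, this yields
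\[
|\E Z_uZ_{u'}|\le10\,\Omega\sigma+164\,\Omega^2+8M^2b(d)+64\,\Omega M\sqrt{b(d)} .
\]
The last term is at most $32\,\Omega^2+32M^2b(d)$.
\end{proof}

\begin{lemma}\label{lem:gap}
For every probability vector $v$ on $[T]$, $\ \nm{Z_v}\le135\,\Omega+18M\sqrt Q$.
\end{lemma}

\begin{proof}
Let $t:[0,1)\to[T]$ be non-decreasing and take each value $s$ on a set of length $v_s$. For a half-open dyadic interval $I\subseteq[0,1)$ put
\[
G_I=\int_I\phi(W,W_{t(x)})\,dx,\qquad S=\sup_{l\ge0}\ \sum_{|I|=2^{-l}}\nm{G_I}^2 .
\]
Then $\nm{Z_v}^2\le S\le4M^2$. We bound $S$ in terms of $\sqrt S$.

Call $(I,I')$ a \emph{Whitney pair} if $I$ lies to the left of $I'$, the two are dyadic of equal length and not adjacent, and their parents are adjacent. Each $(x,y)$ with $x<y$ lies in exactly one square $I\times I'$, found at the first level where the intervals containing $x$ and $y$ are neither equal nor adjacent. If $x$ and $y$ share a dyadic interval, then $I$ and $I'$ are contained in it. Expanding each $\nm{G_I}^2$ as a double integral therefore gives
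\begin{equation}\label{eq:whitney}
S\le2\sum_{(I,I')}|\E G_IG_{I'}|,\qquad\text{and also}\qquad\sum_{(I,I')}|I|^2=\tfrac12 .
\end{equation}
Let $d(I,I')=\min t(I')-\max t(I)\ge0$. Lemma~\ref{lem:pair}, applied to $G_I/|I|$ and $G_{I'}/|I|$, gives
\[
|\E G_IG_{I'}|\le10\,\Omega\,|I|\bigl(\nm{G_I}+\nm{G_{I'}}\bigr)+|I|^2\bigl(200\,\Omega^2+40M^2b(d(I,I'))\bigr).
\]
Pairs occur only at levels $l\ge2$, and each interval belongs to at most three. By Cauchy--Schwarz within each level,
\[
\sum_{(I,I')}|I|\bigl(\nm{G_I}+\nm{G_{I'}}\bigr)\le3\sum_{l\ge2}2^{-l/2}\sqrt S\le6\sqrt S .
\]
For the mixing term, let $J$ be the dyadic interval of length $|I|$ immediately to the right of $I$, with halves $J^-$ and $J^+$. It lies between $I$ and $I'$, so $0\le t(y)-t(x)\le d(I,I')$ on $J^-\times J^+$. Consequently
\[
|I|^2\,b(d(I,I'))\le4\iint_{J^-\times J^+}b\bigl(t(y)-t(x)\bigr)\,dx\,dy .
\]
Each $J$ arises from at most two pairs. The squares $J^-\times J^+$ are disjoint subsets of $\{x<y\}$, and the integral over that triangle is $Q/2$. Hence $\sum_{(I,I')}|I|^2b(d(I,I'))\le4Q$. Substituting in \eqref{eq:whitney},
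\[
S\le120\,\Omega\sqrt S+200\,\Omega^2+320M^2Q .
\]
It follows that $\sqrt S\le120\,\Omega+\sqrt{200}\,\Omega+M\sqrt{320\,Q}$.
\end{proof}

\subsection{Theorem \ref{thm:error} (lower bound)}\label{app:lower}

We give one example for each term. To verify mixing, we use the following fact for probability laws $\nu,\nu'$:
\begin{equation}\label{eq:minor}
\law(A,C)\ge(1-\eta)\,\nu\otimes\nu'\quad\Longrightarrow\quad\tv{\law(A,C)-\law(A)\otimes\law(C)}\le2\eta .
\end{equation}
Indeed, both laws on the right dominate $(1-\eta)^2\nu\otimes\nu'$.

\emph{Sufficiency.} Take a constant process and $f(x,z)=\omega(\#\{r:x_r=\bot\})-M$. This learner is $\omega$-stable because $\omega$ is non-decreasing and subadditive. It has $\hat L-\rho=B$, so $\Err\ge B$.

\emph{Coverage.} Activate each interval $I\subset\mathbb Z$ with $j\in[T]$ elements independently, with probability $\pi_I=\Prob(D=j)/(2j)$. Let $W_t=1$ if no active interval contains $t$, and $W_t=0$ otherwise. The process is stationary, and $\theta=\Prob(W_t=1)\ge1/2$ by a union bound. The probability that an active interval contains both $a$ and $a+d$ is at most
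\[
\sum_j(j-d)_+\frac{\Prob(D=j)}{2j}\le\frac{b(d)}2 .
\]
Given that none does, $W_{\le a}$ and $W_{\ge a+d}$ depend on disjoint families of intervals and are independent. Assumption~\ref{ass:mixing} follows from \eqref{eq:minor}. Next,
\[
\Cov(W_s,W_t)=\theta^2\Bigl(\prod_{I\ni s,t}(1-\pi_I)^{-1}-1\Bigr)\ge\frac14\sum_{I\ni s,t}\pi_I ,
\]
so $\Var(\sum_tv_tW_t)\ge\frac14\sum_I\pi_I\,v(I)^2$, where $v(I)=\sum_{t\in I}v_t$. The intervals with $j$ elements form $j$ partitions of $\mathbb Z$. In each partition, dates less than $j$ apart lie in equal or adjacent cells, which gives $Q_j\le3\sum_{\text{cells}}v(I)^2$. By \eqref{eq:D}, the variance is at least $Q/24$. The learner $f(x,z)=M(2z-1)$ now gives $\Err\ge M\sqrt{Q/6}$.

\emph{Memory.} Let $\mathbb F$ be a prime field with more than $T$ elements. Let $\mathcal Z=\mathbb F^{\mathbb N}$ with its uniform product law $\mu$, which has no atoms. Let $H$ equal $D$ or $1$ according to an independent fair coin. Given $H$, draw $\zeta_0,\dots,\zeta_{T-H}$ independently from $\mu$, and set
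\[
W_t=\sum_{j=0}^{T-H}t^j\zeta_j,\qquad t\in[T].
\]
Vandermonde matrices are invertible. So, given $H$, any $T-H+1$ of the $W_t$ are independent with law $\mu$, and their $\mathbb F$-linear span contains every $W_t$. In particular all marginals equal $\mu$. Shifting $t$ acts on the coefficients by an invertible linear map, so the law is shift-invariant within $[T]$. The pair $(W_{\le a},W_{\ge a+d})$ has $T-d+1$ coordinates, which are independent with law $\mu$ when $H\le d$. Since $\Prob(H>d)=b(d)/2$ for $1\le d<T$, \eqref{eq:minor} gives Assumption~\ref{ass:mixing}.

For $z\ne0$, let $\kappa(x,z)$ be the least number of training points that must be deleted from $x$ so that $z$ lies outside the span of the rest. Put $\kappa(x,0)=0$. If $x$ and $x'$ differ in $k$ positions, a deletion set for $x$ together with those positions is a deletion set for $x'$. Thus $|\kappa(x,z)-\kappa(x',z)|\le k$, and
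\[
f(x,z)=\omega(\kappa(x,z))-M
\]
is $\omega$-stable. The span of a training set is finite, hence $\mu$-null, so $\rho=-M$. On the other hand, deleting fewer than $H$ points of $W$ leaves every $W_t$ in the span, and $W_t\ne0$ almost surely. So $\kappa(W,W_t)\ge H$ for all $t$ at once, and $Z_v\ge\omega(H)$. By \eqref{eq:restore},
\[
\Err+B\ \ge\ \nm{\omega(H)}\ \ge\ \Omega/\sqrt2 .
\]

The three examples give $B+M\sqrt Q+\Omega\le(1+\sqrt6+2\sqrt2)\,\Err\le7\,\Err$. \qed

\subsection{Theorem \ref{thm:minimax} (statistical trinity)}

Write $r=\min\{T,g+\lambda\}$. Note that $q(k)$ is non-increasing and $kq(k)$ is non-decreasing in $k$. By Theorem~\ref{thm:error}, it suffices to compare $B$ with $\omega(g)$ and $Q$ with $V(g)$.

\emph{Lower bound.} Suppose that a set of $v$-weight at least $1/2$ is covered by at most $k$ intervals of $l\le T$ dates each. For each $j$, it splits into at most $k\lceil l/j\rceil$ disjoint pieces of diameter less than $j$. Cauchy--Schwarz gives $Q_j\ge1/(4k\lceil l/j\rceil)\ge\min\{1,j/l\}/(8k)$. By \eqref{eq:D},
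\begin{equation}\label{eq:cover}
Q\ge q(l)/(8k).
\end{equation}

Given an admissible scheme, let $g$ be the least integer such that the folds with $g_i\le g$ have total weight at least $1/2$. The folds with $g_i\ge g$ then have weight above $1/2$, so $B\ge\omega(g)/2$. Let $U$ be the union of the test sets of the folds with $g_i\le g$. Then $v(U)\ge1/2$, and Theorem~\ref{thm:main}(a) applies to these folds.

If $g<h$, none of them has future training data, since that would give $d_1\le g<h$. So $U$ lies in the last $g$ dates, and $Q\ge q(g)/8$.

If $g\ge h$, then $U$ lies in the last $r$ dates, so $Q\ge q(r)/8$. Moreover, cover each of these test sets $E_i$ greedily from the left by disjoint intervals $[t,t+h-1]$ with $t\in E_i$. These intervals avoid $R_i$, and all but possibly the last lie in $[T]$. Each fold therefore needs at most $g/h+1\le2g/h$ of them, and \eqref{eq:cover} gives $Q\ge hq(h)/(16mg)$. In both cases $Q\ge V(g)/24$.

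\emph{Upper bound.} Fix $g\in[T]$. The hold-out on the last $g$ dates is admissible and has $B=\omega(g)$ and $Q\le2q(g)$. This settles the case $g<h$. It also settles the case $g\ge h$, $r<2h$, where $q(g)\le2q(r)$.

In the remaining case, put
\[
k=\min\bigl\{m\lfloor g/h\rfloor,\ \lfloor r/(2h)\rfloor\bigr\}\ge1,\qquad s=\lfloor r/k\rfloor\ge2h,\qquad p_j=T-r+1+js\quad(0\le j<k).
\]
Distribute the test blocks $[p_j,p_j+h-1]$ among at most $m$ folds, with at most $\lfloor g/h\rfloor$ blocks in each, and weight the folds by size. A fold omits the last $g$ dates and the intervals $[p_j,p_j+2h-1]$ for its own blocks, and trains on the rest. Then $\delta\ge h$, $\Lambda T\le r-g\le\lambda$ and $B\le\omega(3g)\le3\omega(g)$.

Dates in blocks $j$ apart are at distance at least $js-h$. Also, $b(js-h)$ is at most the mean of $b$ over the $s-h\ge s/2$ integers in $[(j-1)s,\,js-h)$. Hence, for each tested date $t$,
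\[
\sum_{t'\text{ tested}}b(|t-t'|)\le2hq(h)+2h\sum_{j=1}^{k-1}b(js-h)\le2hq(h)+\frac{4h\,rq(r)}s .
\]
Dividing by $kh$ and using $ks\ge r/2$ gives $Q\le2q(h)/k+8q(r)$. Finally, $1/k\le2h/(mg)+4h/r$ and $hq(h)\le rq(r)$, so $Q\le16V(g)$. \qed

\subsection{Corollary \ref{cor:rates} and Remark \ref{rem:expected}}

Here $\Omega^2=T^{-2}\sum_{d<T}(2d+1)b(d)\le2q(T)\le2V(g)$ for every $g$, so $\Omega$ may be dropped.

(i) We have $q(k)\asymp1/k$. For $g<h$, the objective has order $g/T+g^{-1/2}\gtrsim T^{-1/3}$. For $g\ge h$, it has order
\[
g/T+(g+\lambda)^{-1/2}+(mg)^{-1/2}.
\]
This is $\gtrsim T^{-1/3}$ if $g\ge\lambda$, and $\gtrsim h/T+(mT)^{-1/3}+\lambda^{-1/2}$ if $g<\lambda$. The choices $g=\lceil T^{2/3}\rceil$ and $g=\max\{h,\lceil T^{2/3}m^{-1/3}\rceil\}$ give the two matching upper bounds.

(ii) We have $q(k)\asymp k^{-a}$. For $\lambda=0$, $q(g)\le V(g)\le2q(g)$, and $g/T+g^{-a/2}$ is smallest at $g\asymp T^{2/(2+a)}$. Without constraints, $V(g)\ge q(T)$ gives the lower bound, and $g=h=1$, $m=\lambda=T$ attains it.

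For Remark~\ref{rem:expected}, let $s_l$ be the supremum of the standard deviations of functions of at most $2^l$ consecutive observations that are $1$-Lipschitz in Hamming distance. Then $s_0\le1$. Cut the segment in the middle by Lemma~\ref{lem:couple}(i), which changes such a function by at most $K$. The Efron--Stein inequality for the two independent halves gives
\[
s_l\le\sqrt2\,s_{l-1}+\Bigl(\sum_{d=1}^{2^l}2d\,b(d)\Bigr)^{1/2}.
\]
If $b(d)=O(d^{-a})$ with $a>1$, the last term divided by $2^{l/2}$ is summable in $l$, so $s_l=O(2^{l/2})$. Since $T\rho$ is $1$-Lipschitz, $\Var\rho=O(1/T)$. \qed

\end{document}
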